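# A Time-Optimal Distributed Augmented Lagrangian Method for Every Bandwidth-Limited Directed Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we determine how long a network with finite link bandwidth needs to solve a separable convex problem with arbitrary linear coupling constraints. To every strongly connected directed network we associate a coupling time $T$, computable in randomized polynomial time. A network-coded Augmented Lagrangian method reaches accuracy $\epsilon$ in $O(T/\epsilon)$ time slots, with no steady error and no local copies of the multipliers. Our main result is that this is optimal on each individual network, up to polylogarithmic factors in its size, among linear-span methods with dimension-free guarantees. For smooth strongly convex costs with condition number $\kappa$, the optimal time is $T\sqrt\kappa\log(1/\epsilon)$, up to logarithmic factors in $\kappa$ and the network size. On tori and expanders with $N$ scalar agents, $T$ is about $\sqrt N$ for any number of constraints. With order $N$ constraints, a single consensus step on the multipliers already takes order $N$ slots.**

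## I. INTRODUCTION

Agents that share resources must coordinate over a communication network, and this network often bears no relation to the way in which their decisions are coupled. We study the problem

$$\min\ F(x)\triangleq\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Ax\triangleq\sum_{i=1}^N A_ix_i=b,\quad x_i\in\mathcal X_i,\ \forall i. \tag{1}$$

Agent $i$ owns $n_i$ of the $n$ variables, a private convex cost $f_i$, and a private convex set $\mathcal X_i$. The matrix $A\in\mathbb R^{m\times n}$ is arbitrary. We ask how much time a given network needs to solve (1) when each link carries one number per time slot.

The Accelerated Distributed Augmented Lagrangian (ADAL) method [1,2] solves (1) at rate $O(1/k)$, provided that agents who share a constraint are neighbors. Zhang and Zavlanos [3] removed this requirement. Their method, C-ADAL, keeps local copies of the multipliers and the residual and runs finitely many consensus steps per iteration. It applies to directed networks, and its guarantee contains a steady error. Exact methods are known for undirected networks [4,5]. For directed networks, they are known with a growing number of consensus steps [6] or with strongly convex costs [7]. All these methods exchange $m$-dimensional vectors, so an iteration occupies a link for at least $m$ slots.

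Lower bounds are known for consensus optimization [8–10], and Yarmoshik et al. [11] found the optimal complexity of (1) for smooth strongly convex costs. These results count rounds in which a link carries an entire vector. The network bounds in [9–11] also hold only on a worst-case graph for each value of a spectral parameter. Tyurin [12] accounts for bandwidth on general graphs, for stochastic nonconvex problems with a common decision variable. The cost of a single linear transform has been studied separately. Kar, Püschel and Moura [13] compute generic transforms on Hamiltonian digraphs in $N$ linear iterations. Wang and Raviv [14] obtain tight $\sqrt N$ bounds for fully connected processors with few ports.

In this paper, we define the *coupling time* $T$ of a network. Up to a factor of two, it is the time needed to multiply the vector of all variables exactly by an arbitrary matrix. We show that, on every strongly connected directed network, the optimal time to solve (1) satisfies

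$$\frac{c\,T}{\epsilon\,\ln^7(n+N)}\ \le\ \text{optimal time}\ \le\ \frac{6T}{\epsilon},$$

and we prove a corresponding result for strongly convex costs (Theorem III.8). To our knowledge, this is the first characterization of the time complexity of (1) that accounts for bandwidth and holds on each network. It answers the question behind [3] of how accurately the coupling should be evaluated between iterations. In the worst case, truncated consensus, tracking, linear compression and pipelining gain at most a polylogarithmic factor over exact evaluation. Exact evaluation, however, can be polynomially faster than one consensus step.

The lower bound is the main contribution, and it does not follow from the cost of one product. An optimization method needs no exact products, and many independent products can be far cheaper per product than a single one (Remark IV.2). We first show that, shortly before time $T$, some orthogonal matrix cannot be computed even crudely. We then build an instance in which these errors add up along a chain of length $1/\epsilon$.

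Several tools are borrowed. These are algebraic network coding [15], the cut-matching game [16] and its use on time-expanded graphs [17], randomized two-phase routing [18], and the counting of sign patterns [19]. Chain instances go back to Nemirovski and Nesterov [20], and were split among agents in [8].

Section II describes the model and the algorithm. Section III proves the upper and lower bounds. Section IV evaluates $T$ on specific networks, and Section V concludes.

## II. PROBLEM FORMULATION

We begin with the assumptions on the network and on problem (1).

**Assumption II.1.** The network is a fixed, strongly connected directed multigraph on the $N$ agents. Each link carries one symbol per time slot. We allow $n_i=0$, but at least two agents own variables.

Parallel links model higher bandwidth, and agents without variables model relays and delays. Local computation is exact and takes no time. We write $\ell=\ln(n+N)$.

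A *symbol* is the value of one variable. In problem (1) as usually posed, it is a real number. As is customary for lower bounds, we ask for guarantees that do not depend on dimension. Specifically, we let each variable take values in $\mathbb R^d$, let matrices act through their Kronecker product with $I_d$, and call an element of $\mathbb R^d$ a symbol. Our upper bounds hold for every $d$, including $d=1$. Our lower bounds use a large $d$.

**Assumption II.2.** The functions $f_i$ are real-valued and convex, and the sets $\mathcal X_i$ are closed and convex. The Lagrangian $F(x)+\langle\lambda,r(x)\rangle$, where $r(x)=Ax-b$, has a saddle point $(x^\star,\lambda^\star)$ over $x\in\mathcal X=\prod_i\mathcal X_i$.

We consider two classes of instances.

- The class $\mathcal C$ consists of the instances normalized so that $\|A\|,\|x^\star\|,\|\lambda^\star\|\le1$. An $\epsilon$-solution is a point $x\in\mathcal X$ with $|F(x)-F(x^\star)|\le\epsilon$ and $\|r(x)\|\le\epsilon$.
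- In the class $\mathcal S_\kappa$, there are no local constraints, and each $f_i$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. An $\epsilon$-solution satisfies $\|x-x^\star\|\le\epsilon\|x^\star\|$.

**Definition II.3.** In a *span method*, the memory of each agent is a subspace of $\mathbb R^d$, initially spanned by the symbols of $b$. In each slot, an agent sends one element of its memory on each outgoing link and adds the received symbols to its memory. Before and after every slot, agent $i$ may add, any finite number of times, the symbols of the least-norm solution of

$$\min_{x\in\mathcal X_i}\ f_i(x)+\langle p,x\rangle+\tfrac12\langle x,Hx\rangle, \tag{2}$$

or those of $\nabla f_i(p)$ when it exists. Here $H\succeq0$ is any $n_i\times n_i$ matrix, and the symbols of $p$ lie in the memory. The symbols of the agent's output must also lie in its memory.

All choices may be adaptive or random and may depend on the whole instance. Started from zero, or from its projection on $\mathcal X$, the methods of [3–5,11] are span methods.

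A *$t$-slot protocol* is a linear scheme with one input and one output for each variable, both located at its owner. Each message is a linear combination of the sender's inputs and of the messages it received in earlier slots. Each output is a linear combination of the owner's inputs and of all the messages it received. Stacking all messages in $y$, we have

$$y=\Theta_1y+\Theta_2x,\qquad \text{output}=\Theta_3y+\Theta_4x,$$

where the network prescribes which entries of $\theta=(\Theta_1,\dots,\Theta_4)$ may be nonzero. Since $\Theta_1^t=0$, the protocol multiplies $x$ by

$$\Phi_t(\theta)=\Theta_4+\Theta_3(I+\Theta_1+\dots+\Theta_1^{t-1})\Theta_2\in\mathbb R^{n\times n}.$$

The map $\Phi_t$ is polynomial of degree at most $t+1$. We call the matrices in its image *$t$-computable*. The sum and the product of a $t$-computable and a $t'$-computable matrix are $(t+t')$-computable.

**Definition II.4.** The *coupling time* $T$ is the least $t\ge1$ such that the Jacobian $D\Phi_t(\theta)$ has rank $n^2$ for some $\theta$.

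Algorithm 1 uses this Jacobian to multiply by a given matrix $B$. Algorithm 2 applies it with $B=A^\top A$.

---
**Algorithm 1: Coded product**

**Require:** A point $\theta$ at which $D\Phi_T(\theta)$ has rank $n^2$, and a solution $\xi=(\Xi_1,\dots,\Xi_4)$ of the linear system $D\Phi_T(\theta)[\xi]=B$.

1. In $T$ slots, exchange the messages $y=\Theta_1y+\Theta_2x$.
2. In $T$ more slots, exchange $y'=\Theta_1y'+\Xi_1y+\Xi_2x$.
3. Output $\Theta_3y'+\Xi_3y+\Xi_4x$.

---
**Algorithm 2: Coded ADAL**

**Require:** $\rho>0$, $\tau\in(0,1]$ and $H_i\succeq0$. Set $x_i^0=\zeta_i^0=0$ and $g_i^0=-A_i^\top b$. For $k=0,1,\dots$:

1. Agent $i$ finds a minimizer $\hat x_i^k$ over $\mathcal X_i$ of $f_i(x)+\langle\zeta_i^k+\tau\rho g_i^k,x\rangle+\frac\rho2\|x-x_i^k\|_{H_i}^2$.
2. Using Algorithm 1, agent $i$ obtains $\hat g_i^k=[A^\top A\hat x^k]_i-A_i^\top b$.
3. Agent $i$ sets $x_i^{k+1}=x_i^k+\tau(\hat x_i^k-x_i^k)$, $\ g_i^{k+1}=g_i^k+\tau(\hat g_i^k-g_i^k)$ and $\zeta_i^{k+1}=\zeta_i^k+\tau\rho\hat g_i^k$.

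---

Line 1 is well defined if $\mathcal X_i$ is compact or $H_i\succ0$. The choice $H_i=A_i^\top A_i$ reproduces the iterates of ADAL. The choice $H_i=I$, $\tau=1$ gives the linearized Augmented Lagrangian method, a form of [21].

The coefficients $(\theta,\xi)$ are computed once, offline, from the network and from $A^\top A$. Such a step is not needed in [3], and we do not count its cost. It does not involve $f_i$, $\mathcal X_i$, $b$ or $\epsilon$, and the lower bounds allow every method the same preparation.

## III. COMPLEXITY ANALYSIS

We first prove that Algorithm 2 converges. Next, we construct a coupling matrix that cannot be approximated in much less than $T$ slots. We then show that its approximation errors accumulate, and finally we combine these results. All constants, including those in $O(\cdot)$, are absolute.

### A. Convergence of Algorithm 2

**Lemma III.1.** Let Assumption II.1 hold.

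(a) Every matrix in the range of $D\Phi_t(\theta)$ is $2t$-computable. In particular, Algorithm 1 outputs $Bx$.

(b) If every $n\times n$ matrix is $t$-computable, then $T\le t$. Moreover, $T\le2(n+N)$.

*Proof.* Differentiating the equations of a protocol in the direction $\xi$ gives lines 2 and 3 of Algorithm 1. Since $\xi$ has the same admissible entries as $\theta$, these lines are local. This proves (a) for any $t$.

If $\Phi_t$ is surjective, Sard's theorem gives a point where its Jacobian has rank $n^2$. Finally, any matrix can be applied by pipelining all inputs to one agent along an in-tree and returning the outputs along an out-tree. Each phase takes at most $n+N$ slots. □

A nonzero minor of the Jacobian is a polynomial of degree at most $n^2t$, so a random $\theta$ attains the maximal rank with high probability. Hence $T$, $\theta$ and $\xi$ can be found with polynomially many arithmetic operations.

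The next lemma follows the Lyapunov argument of [2,3].

**Lemma III.2.** Let Assumption II.2 hold, let $H=\operatorname{diag}(H_i)$, and suppose that $\tau A^\top A\preceq H$. Then the average $\tilde x^k=\frac1k\sum_{j<k}\hat x^j$ satisfies, for every $\lambda$,

$$F(\tilde x^k)-F(x^\star)+\langle\lambda,r(\tilde x^k)\rangle\le\frac{\rho\|x^\star\|_H^2+\|\lambda\|^2/\rho}{2\tau k}. \tag{3}$$

*Proof.* Let $z^0=0$ and $z^{k+1}=z^k+\tau\rho\,r(\hat x^k)$. By induction, $\zeta^k=A^\top z^k$ and $g^k=A^\top r(x^k)$. Write $\Delta=\hat x^k-x^k$, $r=r(x^k)$ and $\hat r=r(\hat x^k)=r+A\Delta$. The optimality conditions of line 1 give

$$F(\hat x^k)-F(x^\star)+\langle z^k+\tau\rho r,\hat r\rangle+\rho\langle H\Delta,\hat x^k-x^\star\rangle\le0.$$

Define $\phi^k=\rho\|x^k-x^\star\|_H^2+\|z^k-\lambda\|^2/\rho$. Expanding $\phi^{k+1}$ and substituting, we get

$$F(\hat x^k)-F(x^\star)+\langle\lambda,\hat r\rangle\le\frac{\phi^k-\phi^{k+1}}{2\tau}+\frac{\tau\rho}2\big(\|A\Delta\|^2-\|r\|^2\big)-\rho\Big(1-\frac\tau2\Big)\|\Delta\|_H^2.$$

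The last two terms have a nonpositive sum. Summing over the iterations and using convexity yields (3). □

The condition of the lemma includes ADAL with $\tau\le1/q$, where $q$ is the largest number of agents in one constraint.

### B. A coupling that the network cannot approximate

From here on, $i,j,h$ index variables, $v$ denotes an agent, and $o(j)$ is the owner of variable $j$. For sets of variables $I$ and $J$, let $\operatorname{rk}_t(I,J)$ be the maximal Jacobian rank of the $I\times J$ block of $\Phi_t$.

Let $\delta=c_0/\ell$, where $c_0\le1/400$ is a positive constant fixed in the proof of Lemma III.5. We call $t$ *rich* if

$$\operatorname{rk}_t(I,J)\ge\delta\nu^2\quad\text{for all disjoint } I,J \text{ with } |I|=|J|=\nu\ge1.$$

We show that a rich $t$ cannot be much smaller than $T$, and that any other $t$ yields a hard matrix. We need a version of the routing scheme of [18].

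**Lemma III.3.** Let $W_1,\dots,W_a$ be doubly stochastic $n\times n$ matrices such that all entries of $W_a\cdots W_1$ lie in $[\frac1{2n},\frac3{2n}]$. For any permutation $\pi$, one packet can be moved from each position $j$ to $\pi(j)$ in $2a$ steps, with $O(\log(na))$ packets at any position at any step. In steps $s$ and $a+s$, packets move only along positive entries of $W_s$.

*Proof.* Let the packets independently follow the Markov chain with transitions $W_1,\dots,W_a,W_1,\dots,W_a$, with packet $j$ conditioned to go from $j$ to $\pi(j)$. Fix a step. Let $P$ be the product of the transitions so far, and $P'$ that of the remaining ones. The expected number of packets at position $h$ is

$$\sum_j \frac{P'_{\pi(j)h}P_{hj}}{[P'P]_{\pi(j)j}}.$$

The matrix $P'P$, and at least one of $P$ and $P'$, have all entries in $[\frac1{2n},\frac3{2n}]$. Since $P$ and $P'$ are doubly stochastic, the sum is at most $3$. A Chernoff bound and a union bound over positions and steps complete the proof. □

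**Lemma III.4.** There is a constant $C_1\ge1$ such that $T\le C_1\ell^7t$ for every rich $t$.

*Proof. Step 1: Matchings.* Let $I,J$ be disjoint sets of size $\nu$. Form the time-expanded graph with nodes $(v,\sigma)$, $0\le\sigma\le t$. It has arcs of infinite capacity from $(v,\sigma-1)$ to $(v,\sigma)$, and a unit arc for each link and slot. Add unit arcs from a source to $(o(j),0)$ for $j\in J$, and from $(o(i),t)$ to a sink for $i\in I$.

Let $\mu$ be the value of a minimum cut. When the inputs outside $J$ vanish, the outputs in $I$ are linear functions of the symbols crossing this cut. The $I\times J$ block of $\Phi_t$ therefore always has rank at most $\mu$. Such matrices form a variety of dimension at most $2\nu\mu$, so richness gives $\mu\ge\delta\nu/2$.

An integral maximum flow thus moves symbols from at least $\delta\nu/2$ distinct members of $J$ to distinct members of $I$ in $t$ slots. Repeating on the unmatched members, we route some bijection from $J$ to $I$ in $O(t\ell/\delta)=O(\ell^2t)$ slots.

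*Step 2: All permutations.* We use the potential argument of [16]. Let $P$ be doubly stochastic, with rows $p_j$ and mean row $\bar p=\mathbf 1/n$. Put $\Psi=\sum_j\|p_j-\bar p\|^2$. There is a vector $g$ such that

$$\sum_j\langle g,p_j-\bar p\rangle^2\ge\frac\Psi2,\qquad \langle g,p_i-p_j\rangle^2\le12\ln n\,\|p_i-p_j\|^2\quad\forall i,j.$$

Indeed, a standard Gaussian vector satisfies the first condition with probability at least $1/12$, by the Paley–Zygmund inequality. It violates the second with probability at most $n^{-4}\le1/16$.

Sort the numbers $\langle g,p_j\rangle$ and apply Step 1 in both directions. This routes a permutation $\pi$ that exchanges the lower and upper $\lfloor n/2\rfloor$ indices, and fixes the middle index if $n$ is odd. A median lies between $\langle g,p_j\rangle$ and $\langle g,p_{\pi(j)}\rangle$ for every $j$, and the mean minimizes the sum of squared deviations. Hence $\sum_j\langle g,p_j-p_{\pi(j)}\rangle^2\ge\Psi/2$.

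Let $W$ be the average of the identity and the matrix of $\pi$. Replacing $P$ by $WP$ decreases $\Psi$ by

$$\frac14\sum_j\|p_j-p_{\pi(j)}\|^2\ge\frac{\Psi}{96\ln n}.$$

Starting from the identity, we reach $\Psi\le1/(4n^2)$ after $a=O(\ell^2)$ replacements. The matrices $W_1,\dots,W_a$ used along the way then satisfy Lemma III.3. Each of the $2a$ steps of that lemma needs $O(\ell)$ runs of one permutation from Step 1. Therefore every permutation matrix is $O(\ell^5t)$-computable. So is every signed permutation matrix, because signs are applied locally.

*Step 3: All matrices.* By richness and Lemma III.1(a), there is a linear space $U$ of $2t$-computable matrices with

$$\dim U\ge\delta\lfloor n/2\rfloor^2\ge\delta n^2/9.$$

Let $S,S'$ be independent, uniformly random signed permutation matrices. If $B$ has unit Frobenius norm, the entries of $SBS'$ are uncorrelated and have second moment $1/n^2$. Summing over an orthonormal basis of $U$, we see that the orthogonal projector onto $SUS'$ has expectation $(\dim U/n^2)\,\mathrm{Id}$.

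For any subspace $V$ of matrices, with $\mathsf P$ denoting orthogonal projectors,

$$\dim(V+SUS')-\dim V=\operatorname{rank}(\mathsf P_{V^\perp}\mathsf P_{SUS'})\ge\operatorname{tr}(\mathsf P_{V^\perp}\mathsf P_{SUS'}).$$

The right side has expectation at least $(\delta/9)\dim V^\perp$. So some choice of $S,S'$ shrinks the codimension by the factor $1-\delta/9$. It follows that $O(\ell/\delta)=O(\ell^2)$ spaces of the form $SUS'$ sum to $\mathbb R^{n\times n}$. By Step 2, every matrix is $O(\ell^7t)$-computable, and Lemma III.1(b) applies. □

**Lemma III.5.** There is a constant $\eta\in(0,1]$ with the following property. If $1\le t\le T$ and $t$ is not rich, then there are disjoint sets $I,J$ of equal size and an orthogonal matrix $Q\in\mathbb R^{I\times J}$ such that

$$\sum_{(i,j)\in I\times J:\ Q_{ij}B_{ij}\le0}Q_{ih}^2\,Q_{ij}^2\ \ge\ \eta \tag{4}$$

for every $t$-computable $B$ and every $h\in J$.

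*Proof.* Take disjoint sets $I',J'$ of size $\nu$ with $r\triangleq\operatorname{rk}_t(I',J')<\delta\nu^2$. Let $\psi$ be the $I'\times J'$ block of $\Phi_t$. If $r=0$, then $\psi\equiv\psi(0)=0$. In this case, we take one variable from each set and $Q=1$. Otherwise $\nu>\delta^{-1/2}\ge20$.

We first reduce the number of parameters. Over $\mathbb C$, the Zariski closure of the image of $\psi$ is an irreducible variety $\mathcal V$ of dimension $r$. Choose a point where the Jacobian has rank $r$, and freeze all parameters except $r$ whose Jacobian columns are independent. The resulting map $\psi_0:\mathbb C^r\to\mathcal V$ has Zariski dense image. This image is constructible, so it is also dense in $\mathcal V$ in the Euclidean topology [22, Ch. I, §10].

Every real block $\psi(\theta)$ is therefore a limit of values of $\operatorname{Re}\psi_0$. In particular, the signs of its nonzero entries agree with some sign pattern of $\operatorname{Re}\psi_0$.

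We use Warren's theorem in the following form [19]: $M$ real polynomials of degree at most $D$ in $p\le M$ variables have at most $(8eDM/p)^p$ sign patterns in $\{-,0,+\}^M$. Here $M=\nu^2$, $p=2r$ and $D=t+1\le2(n+N)+1$. The number of patterns of $\operatorname{Re}\psi_0$ is thus at most $\exp(O(\delta\nu^2\ell))$. We fix $c_0$ so that this is at most $\exp(\nu^2/144)$.

Let $\nu'=\lfloor\nu/2\rfloor\ge\nu/3$. Choose disjoint sets $I_1,I_2\subset I'$ and disjoint sets $J_1,J_2\subset J'$, all of size $\nu'$. Let $\Sigma$ be a $\nu'\times\nu'$ matrix of independent random signs. Place $\Sigma$ on $I_1\times J_1$ and $-\Sigma^\top$ on $I_2\times J_2$.

By Hoeffding's inequality, a fixed pattern agrees with more than three quarters of a given block with probability at most $\exp(-\nu'^2/8)\le\exp(-\nu^2/72)$. The probability that this happens for some pattern and one of the two blocks is at most $2\exp(-\nu^2/144)<1/2$. Also, $\|\Sigma\|\le C_0\sqrt{\nu'}$ with probability at least $1/2$, for a constant $C_0\ge1$ [23, Thm. 4.4.5]. Fix a $\Sigma$ that satisfies the norm bound and has no such agreement.

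Set $Z=\Sigma/(C_0\sqrt{\nu'})$, $I=I_1\cup I_2$, $J=J_1\cup J_2$, and

$$Q=\begin{bmatrix}Z&(\mathrm{Id}-ZZ^\top)^{1/2}\\(\mathrm{Id}-Z^\top Z)^{1/2}&-Z^\top\end{bmatrix}.$$

This is the standard orthogonal dilation of the contraction $Z$. Let $h\in J_a$ with $a\in\{1,2\}$. For any $t$-computable $B$, at least $\nu'^2/4$ pairs in $I_a\times J_a$ have $Q_{ij}B_{ij}\le0$. Each contributes $1/(C_0^4\nu'^2)$ to (4). The lemma follows with $\eta=1/(4C_0^4)$. □

### C. Accumulation of the error

Fix disjoint sets $I,J$ of size $\nu$ and an orthogonal $Q\in\mathbb R^{I\times J}$. For $i\in I$ and $j\in J$, we also write $Q_{ji}=Q_{ij}$. The coupling constraint is

$$Ax=\tfrac1{\sqrt2}(x_I-Qx_J)=0.$$

Thus $b=0$, and $A$ has $\nu\le n/2$ orthonormal rows.

Each symbol consists of $K+1$ *stages*. Let $\Lambda_s=J$ for even $s$ and $\Lambda_s=I$ for odd $s$. Define

$$E_{-1}=\mathbb R,\qquad E_s=E_{s-1}\otimes\mathbb R^{\Lambda_s},\qquad \mathbb R^d=E_0\oplus\dots\oplus E_K.$$

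In this subsection and in the lower bounds below, $x_j^s$ denotes the component of variable $j$ in $E_s$, with the convention $x_j^{-1}=1$. Let $e_j$ be the standard basis vectors of $\mathbb R^{\Lambda_s}$. We use two instances.

*Convex instance.* All costs are zero. Each variable $j\in I\cup J$ is constrained by $\|x_j\|^2\le K+1$ and by

$$x_j^s=x_j^{s-1}\otimes e_j\quad\text{for all } 0\le s\le K \text{ with } j\in\Lambda_s. \tag{5}$$

All other variables are constrained to be zero.

*Strongly convex instance.* There are no local constraints, and variable $j$ has the cost

$$\tfrac12\|x_j\|^2+\tfrac{\kappa-1}4\sum_{0\le s\le K:\ j\in\Lambda_s}\|x_j^s-x_j^{s-1}\otimes e_j\|^2. \tag{6}$$

The terms of the sum involve disjoint stages, so the Hessian has its spectrum in $[1,\kappa]$.

The convex instance has a unique feasible point $\bar x$. It is determined by (5) and by

$$\bar x_i^s=\sum_{j\in\Lambda_s}Q_{ij}\,\bar x_j^{s-1}\otimes e_j,\qquad i\in\Lambda_{s+1}. \tag{7}$$

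The summands are orthogonal. By induction, $\bar x_j^s$ is a unit vector for every $j\in I\cup J$ and every stage $s$.

Consider any run of a span method on either instance. At each time, define $M_v^{-1}=\mathbb R$. Recursively in $s$, let $M_v^s\subset E_s$ be the span of

- the stage-$s$ components of all messages received so far by $v$, and
- the spaces $M_v^{s-1}\otimes e_j$, for the variables $j\in\Lambda_s$ owned by $v$.

These spaces grow with time.

**Lemma III.6.** At all times, the memory of agent $v$ is contained in $M_v=\bigoplus_{s=0}^KM_v^s$, and

$$M_v^s\subset\bigoplus_{j\in\Lambda_s}M_{o(j)}^{s-1}\otimes e_j. \tag{8}$$

*Proof.* We use induction on the number of slots. Every message received so far belonged to its sender's space at an earlier time, so its components lie in the right side of (8). The other generators of $M_v^s$ lie there by definition. This proves (8) at the current time. Received messages lie in $M_v$, so it remains to check that local operations stay in $M_v$.

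Let $v$ own $j\in\Lambda_s$, and define $R:E_{s-1}\to E_s$ by $Ru=u\otimes e_j$. By definition, $RM_v^{s-1}\subset M_v^s$. By (8), $R^\top M_v^s\subset M_v^{s-1}$. Hence the orthogonal projectors $\mathsf P^s$ onto $M_v^s$ satisfy $\mathsf P^sR=R\,\mathsf P^{s-1}$.

Now project each variable of $v$ onto $M_v$. This preserves the local constraints and does not increase the costs (6). In (2), it leaves the linear term unchanged and does not increase the quadratic term or the norm. The least-norm solution of (2) therefore equals its projection. Finally, the gradient of (6) is formed from stage components of its argument by applying maps $R$ and $R^\top$, so it also stays in $M_v$. □

The next lemma is the central step. It shows that accurate information advances by only a constant number of stages per $t$ slots, even though inaccurate information may travel much faster.

**Lemma III.7.** Let $Q$ satisfy (4) for all $t$-computable matrices. Let $L\ge1$ be an integer, $s_0=2\lceil2L/\eta\rceil$, and $K\ge s_0$. After $Lt$ slots,

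$$\operatorname{dist}^2\big(\bar x_i^s,\,M_{o(i)}^s\big)\ge\tfrac12\qquad\text{for all } s_0\le s\le K,\ i\in\Lambda_{s+1}. \tag{9}$$

*Proof.* Divide time into windows $w=1,\dots,L$ of $t$ slots each. Let $M_v^s(w)$ be the space at the end of window $w$. Set $M_v^s(0)=\{0\}$ for all $s\ge-1$, so that the initial local operations belong to the first window. For $i\in\Lambda_{s+1}$, define

$$\alpha_i^s(w)=\operatorname{dist}^2\big(\bar x_i^s,M_{o(i)}^s(w)\big),\qquad a^s(w)=\min_{i\in\Lambda_{s+1}}\alpha_i^s(w).$$

These numbers lie in $[0,1]$ and are nonincreasing in $w$. We have $a^s(0)=1$, and $a^{-1}(w)=0$ for $w\ge1$.

Fix $s\ge0$ and $w\ge1$. For $j\in\Lambda_s$, decompose orthogonally

$$\bar x_j^{s-1}=p_j+\beta_ju_j+q_j.$$

Here $p_j$ is the projection on $M_{o(j)}^{s-1}(w-1)$, and $p_j+\beta_ju_j$ is the projection on $M_{o(j)}^{s-1}(w)$. We take $\beta_j\ge0$, with $u_j$ a unit vector if $\beta_j>0$ and $u_j=0$ otherwise. Then

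$$\|q_j\|^2=\alpha_j^{s-1}(w),\qquad \|q_j\|^2+\beta_j^2=\alpha_j^{s-1}(w-1).$$

Define $\Gamma:E_s\to\mathbb R^{\Lambda_s}$ by $\Gamma(z)_j=\langle z,u_j\otimes e_j\rangle$. For $i\in\Lambda_{s+1}$, let $z_i$ be the projection of $\bar x_i^s$ on $M_{o(i)}^s(w)$, and put $B_{ij}=\Gamma(z_i)_j$.

We claim that $B$ is a block of a $t$-computable matrix. By (8), $\Gamma$ vanishes on every $M_v^s(w-1)$. It maps $E_{s-1}\otimes e_j$ into the line spanned by $e_j$. Hence, at any time in window $w$, the space $\Gamma(M_v^s)$ lies in the span of two kinds of vectors:

- the vectors $e_j$ for $j\in\Lambda_s$ owned by $v$;
- the vectors $\Gamma(y^s)$ for messages $y$ that $v$ has received *within this window*.

Express in this way $\Gamma(y^s)$ for each message $y$ sent in the window, and also each $\Gamma(z_i)$. The coefficients define a $t$-slot protocol. By induction on the slots, its messages are the linear forms $\Gamma(y^s)$ of the inputs in $\Lambda_s$, and its $i$-th output is the linear form $\Gamma(z_i)$. This proves the claim.

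By (8), $z_i$ is orthogonal to every $q_j\otimes e_j$. Apply Bessel's inequality to $\bar x_i^s-z_i$, in the mutually orthogonal directions $q_j\otimes e_j$ and $u_j\otimes e_j$. Using (7), we obtain

$$\alpha_i^s(w)\ge\sum_{j\in\Lambda_s}\Big[Q_{ij}^2\|q_j\|^2+(Q_{ij}\beta_j-B_{ij})^2\Big]. \tag{10}$$

The $j$-th term is at least $Q_{ij}^2\alpha_j^{s-1}(w)$. In particular, $a^s(w)\ge a^{s-1}(w)$. If $Q_{ij}B_{ij}\le0$, the $j$-th term is at least $Q_{ij}^2\alpha_j^{s-1}(w-1)$. Therefore

$$\alpha_i^s(w)\ge a^{s-1}(w)+\big[a^{s-1}(w-1)-a^{s-1}(w)\big]\sum_{j:\ Q_{ij}B_{ij}\le0}Q_{ij}^2. \tag{11}$$

Now let $s<K$ be even. For $h\in J$, inequality (10) at stage $s+1$ gives $\alpha_h^{s+1}(w)\ge\sum_{i\in I}Q_{ih}^2\alpha_i^s(w)$. Substituting (11) and using (4), we get

$$a^{s+1}(w)\ge a^{s-1}(w)+\eta\big[a^{s-1}(w-1)-a^{s-1}(w)\big].$$

Let $D^s=\sum_{w=1}^L(1-a^s(w))\ge0$. Summing the last inequality over the windows gives, for even $s<K$,

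$$D^{s+1}\le D^{s-1}-\eta\big(1-a^{s-1}(L)\big).$$

Suppose that $a^{s_0}(L)<1/2$. Then $a^s(L)<1/2$ for all $s\le s_0$. Since $D^{-1}=L$, we obtain $D^{s_0-1}<L-\eta s_0/4\le0$, a contradiction. Thus $a^{s_0}(L)\ge1/2$, and monotonicity in $s$ gives (9). □

### D. Optimal time

**Theorem III.8.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for every network satisfying Assumption II.1 and every $0<\epsilon\le\epsilon_0$.*

*(a) Algorithm 2 with $H_i=I$ and $\tau=\rho=1$ finds an $\epsilon$-solution of every instance in $\mathcal C$ within $6T/\epsilon$ slots. There is an instance in $\mathcal C$, with compact local sets, on which every span method needs more than*

$$\frac{c\,T}{\epsilon\,\ln^7(n+N)}\quad\text{slots}.$$

*(b) Let $\kappa\ge4$. A span method finds an $\epsilon$-solution of every instance in $\mathcal S_\kappa$ within $CT\sqrt\kappa\ln(\kappa/\epsilon)$ slots. There is an instance in $\mathcal S_\kappa$ on which every span method needs more than*

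$$\frac{c\,T\sqrt\kappa\,\ln(1/\epsilon)}{\ln^7(n+N)}\quad\text{slots}.$$

*Both lower bounds use the same matrix $A$. It has orthonormal rows and does not depend on $\epsilon$ or $\kappa$.*

*Proof. Upper bounds.* In (3), take $\lambda$ of norm $2$ in the direction of $r(\tilde x^k)$. This gives

$$F(\tilde x^k)-F(x^\star)+2\|r(\tilde x^k)\|\le\frac5{2k}.$$

The saddle point inequality gives $F(\tilde x^k)-F(x^\star)\ge-\|r(\tilde x^k)\|$. Hence both errors are at most $5/(2k)$. The time needed is at most $2T\lceil5/(2\epsilon)\rceil$, which is at most $6T/\epsilon$ for $\epsilon\le1/2$.

For (b), run Nesterov's accelerated gradient method on the affine space $\{Ax=b\}$, starting from its least-norm point $(A^\top A)^\dagger A^\top b$. This point takes one call of Algorithm 1. Each iteration takes one more call, with $B$ the projector onto $\ker A$. After $k$ iterations, the squared distance to $x^\star$ is at most $(\kappa+1)(1-\kappa^{-1/2})^k\|x^\star\|^2$ [20, Sec. 2.2]. This proves the stated bound.

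*Choice of $Q$.* Let

$$t=\max\big\{1,\lfloor T/(2C_1\ell^7)\rfloor\big\}\ge T/(4C_1\ell^7).$$

If $T\ge2C_1\ell^7$, then $t$ is not rich, by Lemma III.4. We take $Q$ from Lemma III.5, and Lemma III.7 gives (9).

Otherwise $t=1$. We let $I$ and $J$ be single variables with different owners, and $Q=1$. Each new stage then requires a transmission, so $M_v^s=\{0\}$ for all $s>L$ after $L$ slots. Since $s_0>L$, (9) holds again. In both cases, $s_0\le6L/\eta$.

*Lower bound in (a).* Use the convex instance with $K=s_0$. Let $x\in\mathcal X$ be an output after at most $Lt$ slots. Let $\varepsilon_s$ be the norm of $(x_i^s-\bar x_i^s)_{i\in\Lambda_{s+1}}$, with $\varepsilon_{-1}=0$. By (5) and the orthogonality of $Q$,

$$\varepsilon_s\le\varepsilon_{s-1}+\|x_I^s-Qx_J^s\|.$$

Lemma III.6, (9) and the Cauchy–Schwarz inequality now give

$$\sqrt{\nu/2}\le\varepsilon_K\le\sqrt{2(K+1)}\,\|Ax\|.$$

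Since $\|\bar x\|^2=2\nu(K+1)$ and $K+1\le7L/\eta$, it follows that

$$\|Ax\|\ge\frac{\|\bar x\|}{2\sqrt2\,(K+1)}>\frac{\eta\,\|\bar x\|}{20L}.$$

Rescale the local sets by $1/\|\bar x\|$, which does not affect any span. The instance then belongs to $\mathcal C$, with $\lambda^\star=0$. Take $L=\lfloor\eta/(20\epsilon)\rfloor$, which is positive if $\epsilon_0\le\eta/20$. Every output in $\mathcal X$ after at most $Lt$ slots has $\|Ax\|>\epsilon$, as required.

*Lower bound in (b).* Use the strongly convex instance. A feasible point is determined by the blocks $u^s=(x_j^s)_{j\in\Lambda_s}$, and we write $\bar u^s$ for the blocks of $\bar x$. In these coordinates, the objective is

$$\sum_{s=0}^K\|u^s\|^2+\frac{\kappa-1}4\Big(\|u^0-\bar u^0\|^2+\sum_{s=1}^K\|u^s-V_su^{s-1}\|^2\Big).$$

Here $V_s$ applies $Q$ or $Q^\top$ and then tensors the $j$-th entry with $e_j$. It is an isometry with $V_s\bar u^{s-1}=\bar u^s$, so also $V_s^\top\bar u^s=\bar u^{s-1}$.

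The point $u^s=\gamma_s\bar u^s$ is therefore stationary, and hence optimal, if

$$\gamma_{s-1}+\gamma_{s+1}=\frac{2(\kappa+1)}{\kappa-1}\gamma_s\quad(0\le s\le K),\qquad\gamma_{-1}=1,\qquad\gamma_{K+1}=\gamma_K.$$

The solution of this recurrence is

$$\gamma_s=\frac{\omega^{s+1}+\omega^{2K+2-s}}{1+\omega^{2K+3}},\qquad\omega=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Thus stage $s$ of $x^\star$ equals $\gamma_s\bar x^s$. By Lemma III.6 and (9), any output $x$ after at most $Lt$ slots satisfies

$$\frac{\|x-x^\star\|^2}{\|x^\star\|^2}\ge\frac{\sum_{s=s_0}^K\gamma_s^2}{4\sum_{s=0}^K\gamma_s^2}.$$

We have $\gamma_s\le2\omega^{s+1}$, and $\gamma_s\to\omega^{s+1}$ as $K\to\infty$. So the right side tends to $\omega^{2s_0}/4$. Fix $K$ large enough that it exceeds $\omega^{2s_0}/9$.

For $\kappa\ge4$, we have $\ln(1/\omega)\le4/\sqrt\kappa$. The relative error is then at least $\frac13\exp\big(-24L/(\eta\sqrt\kappa)\big)$. This exceeds $\epsilon$ for

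$$L=\Big\lfloor\frac{\eta\sqrt\kappa}{24}\ln\frac1{4\epsilon}\Big\rfloor,$$

which is positive when $\epsilon_0$ is small. This completes the proof. □

## IV. EXAMPLES

We now evaluate $T$ and compare Algorithm 2 with consensus-based methods. Part (a) below is the counting argument of [14]. Parts (c) and (d) use the classical two-dimensional layout of a matrix–vector product.

**Proposition IV.1.** Suppose that each agent owns $p$ variables.

(a) If all in-degrees and out-degrees are at most $\Delta$, then $T\ge p(\sqrt N-1)/\Delta$.

(b) On a chain with links in both directions, $T=\Theta(pN)$.

(c) On the $\sqrt N\times\sqrt N$ torus with links pointing east and north, $\frac p2(\sqrt N-1)\le T\le2p(\sqrt N-1)$.

(d) Suppose that, as in [3], the network supports a doubly stochastic $W$ with $\|W-\mathbf 1\mathbf 1^\top/N\|\le\beta$ for some $\beta\in(0,1)$. Let $\alpha=\lceil\ln(2N)/\ln(1/\beta)\rceil$. Then $T=O(p\alpha\sqrt N\log^2(N\alpha))$.

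*Proof.* (a) Each agent has at most $(p+T\Delta)^2$ coefficients. A Jacobian of rank $n^2$ needs at least $p^2N^2$ coefficients in total.

(b) The image of $\Phi_T$ contains an open set. It therefore contains a matrix whose block across the middle link has rank $p\lfloor N/2\rfloor$. This rank is at most $T$. The upper bound is Lemma III.1(b).

(c) In $p(\sqrt N-1)$ slots, every agent learns the inputs of its row of the torus. Then, for each agent, $p$ partial sums travel around its column and end at that agent, collecting the contribution of each row on the way. This takes $p(\sqrt N-1)$ more slots and computes any matrix. The lower bound follows from (a).

(d) By Lemma III.3 with all $\alpha$ matrices equal to $W$, any permutation of the agents can be routed in $O(\alpha\log(N\alpha))$ slots. Split the agents into $\lfloor\sqrt N\rfloor$ nearly equal groups, and assign the resulting blocks of the matrix to distinct agents.

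Gather the inputs of each group at one agent that needs them, and spread them to the other such agents by doubling. Add the partial outputs by halving, and return them to their owners. There are $O(\log N)$ phases. In each phase, an agent sends and receives $O(p\sqrt N)$ symbols, so the phase splits into $O(p\sqrt N)$ partial permutations. □

On a chain, the topology simulated in [3], the optimal time for $\mathcal C$ is therefore $n/\epsilon$ up to logarithms. There, messages of order $n$ per iteration cannot be improved in the worst case. On tori and bounded-degree expanders, the optimal time is $n/(\sqrt N\epsilon)$ up to logarithms. For $m$ of order $n$, exchanging multiplier vectors then loses a factor of about $\sqrt N$ per iteration.

For example, take a $100\times100$ torus with scalar agents and $5000$ constraints. The protocol in (c) performs an exact ADAL iteration in $198$ slots, while one consensus step on the multipliers takes $5000$.

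The torus has a further property. The coupling time is at least the distance between any two owners of variables. Applying Theorem III.8 with only two distant variables shows that a single constraint already requires order $\sqrt N/\epsilon$ slots, up to logarithms. With one variable per agent, any number of dense constraints thus costs essentially no more time than one.

**Remark IV.2.** Theorem III.8 cannot be obtained by adding up the costs of separate products. On a bounded-degree expander with $p=1$, one product needs order $\sqrt N$ slots. Yet $N$ independent products can be computed in $O(N\log^2N)$ slots in total: gather each input vector at a different agent and return the results, using $2N$ permutations. The factor $T$ recurs in the optimization time because each product depends on the previous one. Lemma III.7 shows that approximate intermediate results cannot remove this dependence.

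## V. CONCLUSIONS

We determined, up to logarithmic factors, the time that span methods need to solve convex problems with arbitrary linear coupling on each strongly connected directed network. It is the coupling time of the network multiplied by the centralized iteration complexity. For general convex costs, a coded Augmented Lagrangian method attains it without steady error.

The result has limits. The lower bounds use high-dimensional symbols, so they do not exclude faster methods that exploit a small $d$ or cut symbols into coordinates. They hold for a worst-case matrix $A$, and sparse or low-rank couplings can be easier. The upper bounds assume exact arithmetic and an offline step that uses $A^\top A$. Removing this step, treating time-varying networks, and reducing the factor $\ln^7(n+N)$ remain open.
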